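\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\named}[1]{\mbox{}\textit{(#1):}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
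\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\title{\LARGE\bf A Short Proof of Uniqueness and Local Stability\\
for Slope-Constrained Volt/Var Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Yuan, Cavraro, and Cort\'es on incremental
Volt/Var control of distribution grids (DGs) under linearized power flow.
Each device tracks the sum of two continuously differentiable functions: a
nonincreasing function of its voltage, and a function of its reactive
power with Lipschitz constant below one. The theorem states that the closed
loop has exactly one equilibrium, which is locally asymptotically stable
under an explicit stepsize bound. We derive uniqueness and stability from
a single spectral radius estimate, proved by applying the triangle
inequality to one row of the eigenvalue equation. The argument uses no
matrix inverse, square root, similarity transformation, or eigenvalue
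perturbation theorem, and vanishing slopes need no separate treatment. It
also gives a bus-by-bus stepsize bound and, with a modified constant,
covers nonsymmetric sensitivity matrices whose symmetric part is positive
definite.
\end{abstract}

\section{Introduction}

Inverters in a DG can support voltages by adjusting their reactive power
on the basis of local measurements. Since every injection affects the
voltages seen by other devices, rules that behave well in isolation may
oscillate when run together. Yuan, Cavraro, and Cort\'es~\cite{YCC} found
slope conditions under which learned rules, depending on both the voltage
and the reactive power of a device, have a unique and asymptotically stable
equilibrium. Here we give a simpler proof of their main theorem.

\subsubsection*{Literature Review}
The stability of local Volt/Var rules has been studied extensively, see
e.g.,~\cite{ZL,ZFLCL}. For incremental rules that track a learned function
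of the voltage alone, local stability is proved in~\cite{CYSC} by
symmetrizing the Jacobian with the square root of the reactance matrix.
Global stability is addressed in~\cite{YCSC}, with extensions to active
power control in~\cite{YCZC} and to communicating devices in~\cite{YFSC}.
In these four works the tracked function does not depend on the controlled
injection, so their results do not include the theorem considered here.

The closest work is~\cite{YCC} itself, which treats two sets of
conditions. Under the \emph{coupled voltage-power slope constraint}
(CVP-SC), the closed loop is a Euclidean contraction and the proof is
immediate. The main result~\cite[Theorem III.3]{YCC} concerns the
\emph{reactive power slope constraint} (RP-SC), under which the voltage
curves may be steep. Its proof, the only one we know of, has separate
arguments for uniqueness, for the reality of the Jacobian spectrum, and for
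each end of that spectrum.

The ideas behind our proof are classical. Locating an eigenvalue from one
row of its equation goes back to Gershgorin~\cite[Theorem 6.1.1]{HJ}.
Passing from a quadratic inequality to one coordinate that satisfies it is
familiar from the theory of $P$-matrices of Fiedler and Pt\'ak~\cite{FP}.
Centering a sector before bounding a gain is the loop transformation of
feedback theory, as in Zames~\cite{Z}. The model, the closed-loop map, and
its description by diagonal slope matrices are taken from~\cite{YCC}.

\subsubsection*{Statement of Contributions}
We prove\footnote{Bold letters stand for vectors and matrices. We write
$a_n$ for an entry of a vector $\mathbf a$ and $A_n$ for a diagonal entry
of a diagonal matrix $\bA$. The symbol $\|\cdot\|$ is the Euclidean norm,
on real or complex vectors, or the matrix norm it induces. The spectral
radius is $\rho(\cdot)$, and $\succ$, $\preceq$ refer to the definiteness
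order on symmetric matrices.} the RP-SC theorem with its original
hypotheses and stepsize bound. One elementary lemma replaces all four
arguments listed above: it bounds the spectral radius of the closed-loop
matrix by the values obtained on replacing the reactance matrix with the
scalars $0$ and $\|\bX\|$. Applied to secant slopes, the bound gives
uniqueness. Applied to tangent slopes, it gives stability. As
in~\cite{YCC}, existence comes from Brouwer's theorem, and stability under
RP-SC is local and follows by linearization. We include the CVP-SC theorem
for completeness and claim no improvement on its proof.

\section{DG Modeling and Problem Formulation}

Let $\Cc=\{1,\dots,C\}$ index the buses with a controllable device, and
let $\bq,\bv\in\R^C$ collect their reactive power injections and voltage
magnitudes. With all other injections held fixed, the linearized power
flow model of~\cite{YCC} reads
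\begin{equation}\label{eq:model}
  \bv=\bX\bq+\hat\bv ,
\end{equation}
where $\hat\bv$ is constant and the reactance matrix $\bX$ is symmetric
and positive definite. Device $n$ operates in a compact interval $\Qc_n$
of positive length, and $\Qc=\Qc_1\times\dots\times\Qc_C$.

Each device has an \emph{equilibrium function}
$h_n:\Qc_n\times\R\to\Qc_n$. In~\cite{YCC} these functions are trained to
approximate optimal power flow solutions. Only the following structure
matters for stability.

\begin{assumption}\named{Structure of the equilibrium functions}
\label{ass:h}
For every $n\in\Cc$,
\[
  h_n(q_n,v_n)=\psi_n(q_n)+\phi_n(v_n),
\]
with $\psi_n$ and $\phi_n$ continuously differentiable.
\end{assumption}

We write $L_{\psi_n},L_{\phi_n}$ for the Lipschitz constants of these
functions and $L_{\bpsi},L_{\bphi}$ for their maxima over $n$. There is no
loss in taking them finite, because $q_n$ and $v_n$ range over compact
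intervals and only those intervals enter the proofs.

The devices run the incremental rule
\begin{equation}\label{eq:rule}
  q_n(t+1)=(1-\epsilon)q_n(t)+\epsilon\,h_n(q_n(t),v_n(t))
\end{equation}
with stepsize $0<\epsilon\le1$. We exclude $\epsilon=0$, for which every
point is an equilibrium. Stacking the functions $\psi_n$, $\phi_n$ into
$\bpsi$, $\bphi$ and substituting~\eqref{eq:model} gives
$\bq(t+1)=\bg(\bq(t))$, where
\begin{equation}\label{eq:g}
  \bg(\bq)=(1-\epsilon)\bq+\epsilon\bpsi(\bq)
           +\epsilon\bphi(\bX\bq+\hat\bv).
\end{equation}
The voltages are determined by $\bq$, so it suffices to study this
iteration. The problem is to show that it has one equilibrium in $\Qc$ and
that this equilibrium is asymptotically stable.

\section{Stability of Local Volt/Var Controllers}

In this section we prove the two theorems of~\cite{YCC}, and then record
what else follows from the same argument.

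\subsection{Uniqueness and Stability of the Equilibrium}

We use the same two textbook facts as~\cite{YCC}. First, a continuous map
of a nonempty compact convex subset of $\R^C$ into itself has a fixed point
(Brouwer's theorem). Since~\eqref{eq:rule} is a convex combination of
points of $\Qc_n$, the map $\bg$ sends $\Qc$ into $\Qc$, and so an
equilibrium exists.

Second, an equilibrium $\bq^\sharp$ is locally asymptotically stable if the
Jacobian $\bJ$ of $\bg$ there satisfies
$\rho(\bJ)<1$~\cite[10.1.3]{OR}. Indeed, in a norm $\|\cdot\|_*$ for which
$\|\bJ\|_*<1$~\cite[2.2.8]{OR}, we have
\[
  \|\bg(\bq)-\bq^\sharp\|_*
  \le(\|\bJ\|_*+o(1))\,\|\bq-\bq^\sharp\|_*
\]
as $\bq\to\bq^\sharp$ in $\Qc$. This also covers equilibria on the boundary
of $\Qc$.

We begin with CVP-SC, using the contraction argument of~\cite{YCC}.

\begin{theorem}\named{Global stability under CVP-SC
\cite[Theorem III.1]{YCC}}\label{thm:cvp}
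Let Assumption~\ref{ass:h} hold, let $0<\epsilon\le1$, and suppose that
\begin{equation}\label{eq:C1}
  L_{\bpsi}+L_{\bphi}\|\bX\|<1. \tag{C1}
\end{equation}
Then~\eqref{eq:model}--\eqref{eq:rule} has exactly one equilibrium, and it
is globally asymptotically stable on $\Qc$.
\end{theorem}

\begin{proof}
By~\eqref{eq:g} and the triangle inequality, $\bg$ is Lipschitz on $\Qc$
with constant $1-\epsilon+\epsilon(L_{\bpsi}+L_{\bphi}\|\bX\|)<1$. Thus
each step shrinks the distance to any equilibrium by this factor.
\end{proof}

That estimate ignores the sign of the voltage slopes. To exploit the sign,
we center the spectrum of $\bX$ before taking absolute values.

\begin{lemma}\named{Spectral radius from one row}\label{lem:row}
Let $\bA,\bB\in\R^{C\times C}$ be diagonal, and let $\bX$ be symmetric and
positive semidefinite. Then
\[
  \rho(\bA+\bB\bX)\le
  \max_{n\in\Cc}\,\max\bigl\{|A_n|,\ \bigl|A_n+B_n\|\bX\|\bigr|\bigr\}.
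\]
\end{lemma}

\begin{proof}
Put $r=\|\bX\|/2$. The symmetric matrix $\bX-r\bI$ has its eigenvalues in
$[-r,r]$, so
\begin{equation}\label{eq:center}
  \|\bX-r\bI\|\le r .
\end{equation}
Let $(\bA+\bB\bX)\bxi=\lambda\bxi$, with $\lambda$ and $\bxi\ne\mathbf 0$
possibly complex, and set $\bw=(\bX-r\bI)\bxi$. Some index $n$ has
$\xi_n\ne0$ and $|w_n|\le r|\xi_n|$; otherwise, summing squares over the
support of $\bxi$ would give $\|\bw\|>r\|\bxi\|$, contrary
to~\eqref{eq:center}. Row $n$ of the eigenvalue equation is
\[
  \lambda\xi_n=(A_n+rB_n)\xi_n+B_nw_n .
\]
Dividing by $\xi_n$, we obtain
\begin{align*}
  |\lambda|&\le|A_n+rB_n|+|rB_n|\\
           &=\max\{|A_n|,\ |A_n+2rB_n|\},
\end{align*}
since $|a|+|b|=\max\{|a-b|,|a+b|\}$ for real $a,b$.
\end{proof}

The main theorem now follows. Where~\cite{YCC} says ``decreasing'' we
write ``nonincreasing'', which covers both readings of the word.

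\begin{theorem}\named{Uniqueness and local stability under RP-SC
\cite[Theorem III.3]{YCC}}\label{thm:main}
Let Assumption~\ref{ass:h} hold, let $0<\epsilon\le1$, and suppose that
\begin{equation}\label{eq:C2}
  \text{every $\phi_n$ is nonincreasing},\qquad L_{\bpsi}<1. \tag{C2}
\end{equation}
Then~\eqref{eq:model}--\eqref{eq:rule} has exactly one equilibrium. It is
locally asymptotically stable if, in addition,
\begin{equation}\label{eq:step}
  \epsilon<\frac{2}{1+L_{\bpsi}+L_{\bphi}\|\bX\|}.
\end{equation}
\end{theorem}

\begin{proof}
The fixed points of~\eqref{eq:g} are the same for all $\epsilon>0$, so we
may assume~\eqref{eq:step} for both claims. Take any diagonal matrices
$\bPsi,\bPhi$ with $|\Psi_n|\le L_{\bpsi}$ and
$-L_{\bphi}\le\Phi_n\le0$, and let
\[
  \bG=\underbrace{(1-\epsilon)\bI+\epsilon\bPsi}_{\bA}
      +\underbrace{\epsilon\bPhi}_{\bB}\,\bX .
\]
By~\eqref{eq:step} and~\eqref{eq:C2}, for every $n$,
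\begin{equation}\label{eq:chain}
\begin{split}
  -1&<1-\epsilon(1+L_{\bpsi}+L_{\bphi}\|\bX\|)\le A_n+B_n\|\bX\|\\
    &\le A_n\le1-\epsilon(1-L_{\bpsi})<1 .
\end{split}
\end{equation}
Hence $\rho(\bG)<1$ by Lemma~\ref{lem:row}.

If $\bq$ and $\bq'$ are equilibria, the mean value theorem applied to each
$\psi_n$ and $\phi_n$ gives such a matrix $\bG$ with
\[
  \bq-\bq'=\bg(\bq)-\bg(\bq')=\bG(\bq-\bq').
\]
As $1$ is not an eigenvalue of $\bG$, we get $\bq=\bq'$. The Jacobian of
$\bg$ at the equilibrium $(\bq^\sharp,\bv^\sharp)$ is also such a matrix,
with $\Psi_n=\psi_n'(q_n^\sharp)$ and $\Phi_n=\phi_n'(v_n^\sharp)$, and
stability follows.
\end{proof}

\begin{remark}\named{Comparison with the original proof}\label{rem:compare}
In~\cite{YCC}, uniqueness is obtained by comparing the signs of
$(\bI-\bPsi)^{-1}\bPhi$ and $\bX^{-1}$. For stability, the Jacobian is
conjugated by $(-\bPhi)^{1/2}$ to show that its spectrum is real. The
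largest eigenvalue is then bounded by a definiteness argument and the
smallest by the Bauer--Fike theorem. The proof above uses none of these
steps, and never needs to know that the eigenvalues are real.

The original proof also treats $\bPhi$ as negative definite. This fails
when some $\phi_n'$ vanishes at the equilibrium, which can happen even for
strictly decreasing $\phi_n$; see Section~\ref{sec:case}. That proof can be
repaired by a limiting argument, and shortened by using Rayleigh quotients
in place of Bauer--Fike, but it then still needs the square root, the
similarity, and the limit. In Lemma~\ref{lem:row} the entries of $\bB$ are
arbitrary, so zero slopes are not a special case. \hfill$\bullet$
\end{remark}

\subsection{Unequal Stepsizes and Nonsymmetric Sensitivities}

Nothing in this subsection is needed for Theorem~\ref{thm:main}. We note
that each inequality in~\eqref{eq:chain} concerns one bus, and that $\bX$
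enters the lemma only through~\eqref{eq:center}.

\begin{corollary}\named{Bus-by-bus condition}\label{cor:bus}
Let Assumption~\ref{ass:h} and~\eqref{eq:C2} hold. In~\eqref{eq:model},
let $\bX$ be any real matrix with $\|\bX-r\bI\|\le r$ for some $r>0$, and
let device $n$ use its own stepsize $\epsilon_n\in(0,1]$. Then there is
exactly one equilibrium. It is locally asymptotically stable if
\begin{equation}\label{eq:bus}
  \epsilon_n\,(1+L_{\psi_n}+2rL_{\phi_n})<2
  \qquad\text{for all }n\in\Cc .
\end{equation}
\end{corollary}

\begin{proof}
From~\eqref{eq:center} onward, the proof of Lemma~\ref{lem:row} applies
unchanged and gives its bound with $2r$ in place of $\|\bX\|$. The set
$\Qc$ is still invariant, and the equilibria do not depend on the
stepsizes. Now repeat the proof of Theorem~\ref{thm:main} with
$A_n=1-\epsilon_n+\epsilon_n\Psi_n$ and $B_n=\epsilon_n\Phi_n$, using
$\epsilon_n,L_{\psi_n},L_{\phi_n},2r$ in~\eqref{eq:chain}.
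\end{proof}

For $r>0$, expanding the square shows that $\|\bX-r\bI\|\le r$ is
equivalent to $\bX^\top\bX\preceq r(\bX+\bX^\top)$. A suitable $r$
therefore exists whenever $\bX+\bX^\top\succ0$. Nonsymmetric sensitivity
matrices arise in linearized models of multiphase feeders~\cite{GKC}. For
such matrices the Jacobian can have nonreal eigenvalues, so an argument by
symmetrization is not available.

\section{Case Study}\label{sec:case}

Two small examples, in normalized units, illustrate
Theorem~\ref{thm:main}. In both, all entries of $\hat\bv$ equal $1$ and the
equilibrium is $\bq^\sharp=\mathbf 0$.

\subsubsection*{A Jacobian That Cannot Be Symmetrized}
Take two devices along a feeder with unit line reactances, so that
\[
  \bX=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad
  \|\bX\|=\frac{3+\sqrt5}{2}.
\]
Let $\Qc_1=\Qc_2=[-1,1]$ and
\begin{align*}
  \psi_1(q)&=0, & \phi_1(v)&=-\tfrac13\tanh^3(v-1),\\
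  \psi_2(q)&=\tfrac12q, & \phi_2(v)&=-\tfrac14\tanh(v-1).
\end{align*}
Both voltage curves are strictly decreasing, $L_{\bpsi}=1/2$, and
$L_{\bphi}=1/4$. Thus~\eqref{eq:C2} holds and~\eqref{eq:C1} fails. Since
$\phi_1'(1)=0$, the Jacobian at the equilibrium is
\[
  \bJ=\begin{bmatrix}1-\epsilon&0\\-\epsilon/4&1-\epsilon\end{bmatrix}.
\]
It is not diagonalizable, and hence not similar to any symmetric matrix.
Our proof applies as written and gives local stability for
$0<\epsilon<16/(15+\sqrt5)\approx0.928$.

\subsubsection*{Sharpness of the Stepsize Bound}
Take one device with $\bX=x>0$. Choose $0\le a<1$ and $b>0$ with $a+bx>1$,
and let
\[
  \psi_1(q)=-aq,\qquad \phi_1(v)=-b\tanh(v-1)
\]
on $\Qc_1=[-m,m]$, where $m=b/(1-a)$. Then $|h_1|\le am+b=m$,
$L_{\bpsi}=a$, $L_{\bphi}=b$, and the Jacobian is $1-\epsilon(1+a+bx)$. The
equilibrium is unstable whenever $2/(1+a+bx)<\epsilon\le1$. Hence the
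threshold in~\eqref{eq:step} cannot be raised in general.

\section{Conclusions}

We have reduced the uniqueness and local stability claims of the RP-SC
theorem of~\cite{YCC} to one row of an eigenvalue equation and the scalar
inequalities~\eqref{eq:chain}. The same reasoning allows unequal stepsizes
and, with a modified constant, nonsymmetric sensitivity matrices with
positive definite symmetric part. Like the original, our proof under RP-SC
relies on the linearized power flow model and on differentiability. It does
not decide whether~\eqref{eq:C2} and~\eqref{eq:step} imply global
convergence.

\end{document}
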